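# The choice of the leading block in a splitting method for separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting method of He, Tao & Yuan for convex programs with $m$ separable blocks updates one block, the leader, first and without a proximal term. Any block can be the leader. We determine how much this choice can change the worst-case number $\tau$ of iterations needed to halve the distance to the solution set. We assume full column-rank blocks, the existence of a saddle point, and a common penalty matrix and proximal parameter $\mu\geqslant m-1$. For $m=2$, the other leader needs $O(\sqrt\mu\,\tau+\mu)$ iterations, so the order of the two blocks of ADMM matters only by an absolute factor. For $m\geqslant3$, any other leader needs $O(m\tau^2+\mu)$ iterations. In both bounds $\tau$ is taken over a somewhat wider range of initial distances. For $\mu\leqslant 2m$, quadratic programs attain the order $m\tau^2$, and no diagonal penalty matrix repairs their slow leaders. For fixed $m\geqslant 3$ and $\mu$, the quadratic relation is, up to constants, the only restriction on the $m$ halving times.

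*Keywords:* convex programming; operator splitting methods; alternating direction method of multipliers; update order; convergence rate.

## 1. Introduction

This paper concerns the model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b;\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

where $m\geqslant2$, the functions $\theta_i:\Re^{n_i}\to\Re$ are convex, the sets $\mathcal X_i$ are nonempty, closed and convex, and the matrices $A_i\in\Re^{l\times n_i}$ have full column rank. We assume that the Lagrangian of (1.1) has a saddle point.

For $m=2$, a standard solver is the alternating direction method of multipliers (ADMM) of Glowinski & Marrocco (1975) and Gabay & Mercier (1976). Its direct extension to three blocks may diverge (Chen *et al.*, 2016). He, Tao & Yuan (2015) obtained a convergent method without correction steps by treating the blocks unequally. One block, which we call the *leader*, minimizes the augmented Lagrangian with a penalty matrix $H$. The other blocks, the *followers*, then take simultaneous proximal steps with a parameter $\mu>m-1$. Later work lowered $\mu$ (He & Yuan, 2017) and developed more general hybrid updates (Xu, 2018).

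The model (1.1) is symmetric in its blocks, but the method is not. Every instance therefore comes with $m$ versions of the method, which solve subproblems of the same kind and have guarantees of the same form. *How different can their speeds be?*

The closest results concern two blocks. Yan & Yin (2016) proved that the two orders of ADMM are equivalent when one objective is quadratic, possibly on an affine set. Bauschke & Moursi (2016) related the fixed point sets of the two Douglas–Rachford operators and obtained identities for their iterates under affine assumptions. For more blocks, Sun *et al.* (2020) and Xiao *et al.* (2019) studied randomized and symmetrized sweeps of the direct extension on linear systems. We know of no comparison of convergence times that holds for every convex instance, even for ADMM.

We give such a comparison for every $H$ and every $\mu\geqslant m-1$. Let $\tau_j$ be the worst-case number of iterations in which leader $j$ halves the distance to the solution set. Suppressing the ranges of initial distances, which are specified in Theorems 5.1 and 6.2, we prove

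$$\tau_{j'}\leqslant200(\sqrt\mu\,\tau_j+\mu)\quad(m=2),\qquad\qquad \tau_{j'}\leqslant4000(m\tau_j^2+\mu)\quad(m\geqslant3).$$

No smoothness, strong convexity or polyhedrality is required. The square already occurs for three scalar blocks. For

$$\min\{\tfrac\varepsilon2x_3^2\mid x_1+x_2+x_3=0,\ \varepsilon x_1=0\}$$

with $H=I$ and fixed $\mu$, the halving time is $O(1/\varepsilon)$ if $x_1$ or $x_3$ leads. It is of order $1/\varepsilon^2$ if the free slack $x_2$ leads.

Sections 2 and 3 fix the notation and state the method with an arbitrary leader. Section 4 collects the inequalities used later. The general comparison is proved in Section 5 and sharpened for two blocks in Section 6. Section 7 draws consequences for convergence rates, Section 8 proves the lower bounds, and Section 9 concludes.

## 2. Preliminaries

### 2.1 *Variational characterization*

Let $H$ be symmetric and positive definite. Put $y_i=H^{1/2}A_ix_i$, and rename $H^{1/2}b$ and $H^{-1/2}\lambda$ as $b$ and $\lambda$, where $\lambda$ is the Lagrange multiplier. Let $\varphi_i(y_i)=\theta_i(x_i)$ when $y_i=H^{1/2}A_ix_i$ with $x_i\in\mathcal X_i$, and let $\varphi_i=+\infty$ elsewhere. By the rank assumption, $\varphi_i$ is closed, proper and convex. The saddle points are the solutions of

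$$r(y^*)=0,\qquad\lambda^*\in\partial\varphi_i(y_i^*)\quad(i=1,\dots,m),\qquad\text{where } r(y):=\sum_{i=1}^my_i-b.$$

They form a closed convex product set $\mathcal Y^*\times\Lambda^*$.

We call $(y,g)$ a *subgradient pair* if $g_i\in\partial\varphi_i(y_i)$ for all $i$. Its gap with respect to a saddle point is

$$\Gamma=\sum_{i=1}^m\langle g_i-\lambda^*,y_i-y_i^*\rangle\geqslant0.\tag{2.1}$$

### 2.2 *Some notations*

Fix $\mu\geqslant m-1$. For $u,g\in(\Re^l)^m$ and an index $j$, let

$$|u|_j^2=\mu\sum_{i\ne j}\|u_i\|^2,\qquad E_j(g)^2=\frac1\mu\sum_{i\ne j}\|g_i-g_j\|^2.$$

With leader $j$, the state of the method is $v=((y_i)_{i\neq j},\lambda)$, and we put $\|v\|_j^2=|y|_j^2+\|\lambda\|^2$. For $j=1$ this is the $G$-norm of He *et al.* (2015). Let $d_j(v)$ be the distance in this norm from $v$ to the states of the saddle points. Then

$$d_j(v)^2=\min_{\hat y\in\mathcal Y^*}|y-\hat y|_j^2+\operatorname{dist}(\lambda,\Lambda^*)^2.$$

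The following lemma converts between two leaders.

**Lemma 2.1** For all $j,j'$ and all $u,g\in(\Re^l)^m$,

$$|u|_{j'}\leqslant\sqrt m\,|u|_j+\sqrt\mu\,\Big\|\sum_iu_i\Big\|,\qquad E_j(g)\leqslant\sqrt m\,E_{j'}(g).$$

*Proof.* If $\sum_iu_i=0$, then $\mu\|u_j\|^2\leqslant(m-1)|u|_j^2$, so $|u|_{j'}^2\leqslant m|u|_j^2$. In general, subtract $\sum_iu_i$ from the $j$th component and use the triangle inequality.

Let $\bar g$ be the mean of the $g_i$, and let $V=\sum_i\|g_i-\bar g\|^2\leqslant\mu E_{j'}(g)^2$. Since $g_j-\bar g=-\sum_{i\ne j}(g_i-\bar g)$, the Cauchy–Schwarz inequality gives $m\|g_j-\bar g\|^2\leqslant(m-1)V$. Hence $\mu E_j(g)^2=V+m\|g_j-\bar g\|^2\leqslant mV$. □

## 3. The method with an arbitrary leader

Write $s^k=\sum_{i\ne j}y_i^k$, $r^k=r(y^k)$, and $\Delta f^k=f^k-f^{k-1}$ for any sequence $f$.

**Algorithm: the splitting method with leader $j$**

**Step 0.** Take $y_i^0\in\operatorname{dom}\varphi_i$ for $i\neq j$, and $\lambda^0\in\Re^l$. Repeat Steps 1–4 for $k=1,2,\dots$.

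**Step 1.** $y_j^k=\operatorname{argmin}_y\{\varphi_j(y)-\langle\lambda^{k-1},y\rangle+\frac12\|y+s^{k-1}-b\|^2\}$.

**Step 2.** $g_j^k=\lambda^{k-1}-(y_j^k+s^{k-1}-b)$.

**Step 3.** $y_i^k=\operatorname{argmin}_y\{\varphi_i(y)-\langle g_j^k,y\rangle+\frac\mu2\|y-y_i^{k-1}\|^2\}$ for $i\ne j$.

**Step 4.** $\lambda^k=\lambda^{k-1}-r^k$.

**Remark 3.1** For $j=1$ this is the scheme (3.1)–(3.4) of He *et al.* (2015), in the variables of Section 2.1. We also allow $\mu=m-1$. Thus the case $m=2$, $\mu=1$ gives the two orders of ADMM.

The optimality conditions of Steps 1 and 3 show that $(y^k,g^k)$ is a subgradient pair, where

$$g_j^k=\lambda^k+\Delta s^k,\qquad g_i^k=g_j^k-\mu\Delta y_i^k\quad(i\ne j),\qquad\Delta\lambda^k=-r^k.\tag{3.1}$$

For the step length $\rho_k:=\|\Delta v^k\|_j$ we therefore have

$$\rho_k^2=\|r^k\|^2+E_j(g^k)^2,\qquad\|\Delta s^k\|\leqslant|\Delta y^k|_j=E_j(g^k).\tag{3.2}$$

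**Definition 3.2** Let $0\leqslant\eta\leqslant R\leqslant\infty$ with $R>0$ and $\eta<\infty$. The *halving time* $\tau_j(\eta,R)$ is the least integer $n\geqslant1$ such that $d_j(v^n)\leqslant\frac12d_j(v^0)$ for every initial state with $\eta\leqslant d_j(v^0)\leqslant R$. It is $\infty$ if there is no such integer.

**Remark 3.3** Finiteness of $\tau_j(0,R)$ expresses linear convergence, uniformly near the solution set. Taking $\eta>0$ lets us treat problems that converge only sublinearly as well.

## 4. Some properties

For $\mu>m-1$, the monotonicity statements in the first lemma are due to He *et al.* (2015). To obtain a constant that does not deteriorate as $\mu\downarrow m-1$, we also compare consecutive subproblems, a standard device in the analysis of ADMM (see, e.g., He *et al.*, 2020).

**Lemma 4.1** Let $\{v^k\}$ be generated with leader $j$. Let $v^*$ be the state of a saddle point, and let $\Gamma_k$ be the corresponding gap (2.1) of $(y^k,g^k)$. Then $\|v^k-v^*\|_j$, $d_j(v^k)$ and $\rho_k$ are nonincreasing, and

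$$\sum_{k\geqslant2}(2\Gamma_k+\rho_k^2)\leqslant\|v^0-v^*\|_j^2.\tag{4.1}$$

*Proof.* The symmetric form $B(u,u')=\mu\sum_{i\ne j}\langle u_i,u_i'\rangle-\langle\sum_{i\ne j}u_i,\sum_{i\ne j}u_i'\rangle$ is positive semidefinite because $\mu\geqslant m-1$. Let a bar denote the difference of two runs with leader $j$. By (3.1),

$$\sum_i\langle\bar g_i^k,\bar y_i^k\rangle=-\langle\bar\lambda^k+\Delta\bar s^k,\Delta\bar\lambda^k\rangle-\mu\sum_{i\ne j}\langle\Delta\bar y_i^k,\bar y_i^k\rangle.$$

Consequently,

$$\|\bar v^{k-1}\|_j^2-\|\bar v^k\|_j^2=2\sum_i\langle\bar g_i^k,\bar y_i^k\rangle+\|\Delta\bar v^k\|_j^2+2\langle\Delta\bar s^k,\Delta\bar\lambda^k\rangle.\tag{4.2}$$

The sum on the right is nonnegative by monotonicity. The other two terms add up to $B(\Delta\bar y^k,\Delta\bar y^k)+\|\Delta\bar s^k+\Delta\bar\lambda^k\|^2\geqslant0$. So the iteration is nonexpansive. Comparing a run with a constant run and with its own shift gives the three monotonicity statements.

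Put $N_k=B(\Delta y^k,\Delta y^k)$. For $k\geqslant2$, the inequality $\sum_{i\ne j}\langle\Delta g_i^k,\Delta y_i^k\rangle\geqslant0$ and (3.1) give

$$\langle\Delta s^k,\Delta\lambda^k\rangle\geqslant B(\Delta y^k,\Delta y^k-\Delta y^{k-1})\geqslant\tfrac12(N_k-N_{k-1}).$$

Insert this in (4.2), with the constant run $v^*$, and sum over $k\geqslant 2$. The left-hand side of (4.1) is then at most $\|v^1-v^*\|_j^2+N_1$. By (4.2) with $k=1$, this is at most $\|v^0-v^*\|_j^2$. □

Next we show how to start any leader from a given subgradient pair. The second assertion is a quantitative form of the principle that linear convergence forces an error bound (cf. Luke *et al.*, 2020).

**Lemma 4.2** Let $(y,g)$ be a subgradient pair, and let $v=((y_i)_{i\ne j},\,g_j+r(y))$ be its *associated state*. The run with leader $j$ from $v^0=v$ satisfies

$$\rho_1^2\leqslant3\big(\|r(y)\|^2+E_j(g)^2\big).\tag{4.3}$$

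If $\kappa=\tau_j(\eta,R)$ is finite, then

$$d_j(v)\leqslant R\quad\Longrightarrow\quad d_j(v)\leqslant\eta+4\kappa\big(\|r(y)\|^2+E_j(g)^2\big)^{1/2}.\tag{4.4}$$

*Proof.* Steps 1 and 2 return $y_j$ and $g_j$. Step 3 would return $y_i$ if $g_j$ were replaced by $g_i$. Since proximal maps are nonexpansive, $\|\Delta y_i^1\|\leqslant\|g_i-g_j\|/\mu$. Thus $\|\Delta s^1\|\leqslant|\Delta y^1|_j\leqslant E_j(g)$ and $r^1=r(y)+\Delta s^1$, which gives (4.3).

If $\eta\leqslant d_j(v)\leqslant R$, then $d_j(v)\leqslant\|v^0-v^\kappa\|_j+\frac12d_j(v)\leqslant\kappa\rho_1+\frac12d_j(v)$. Now (4.4) follows from (4.3). □

A direct transfer of (4.4) to another leader would use both inequalities of Lemma 2.1 in succession. This would put $m^2$ in the final bound. To obtain the factor $m$, we split (4.4) into a primal and a dual growth condition, each of which needs only one of those inequalities. The argument is related to the smoothed-gap error bound of Fercoq (2023).

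**Lemma 4.3** Suppose that $\kappa\geqslant1$ and that (4.4) holds for every subgradient pair. Let $(y,g)$ be a subgradient pair with gap $\Gamma$ with respect to $(y^*,\lambda^*)$, and put

$$P^2=2\kappa\Gamma+\kappa^2\|r(y)\|^2,\qquad D^2=2\kappa\Gamma+\kappa^2E_j(g)^2.$$

(i) If $|y-y^*|_j+2P\leqslant R$, then $\min_{\hat y\in\mathcal Y^*}|y-\hat y|_j\leqslant5P+\eta$.

(ii) If $\|g_j-\lambda^*\|+2D\leqslant R$, then $\operatorname{dist}(g_j,\Lambda^*)\leqslant5D+\eta$.

*Proof.* Let $\varphi_i^\star$ be the conjugate of $\varphi_i$. The functions

$$\psi(y')=\sum_i[\varphi_i(y_i')-\varphi_i(y_i^*)-\langle\lambda^*,y_i'-y_i^*\rangle],\qquad\chi(g')=\sum_i[\varphi_i(y_i^*)+\varphi_i^\star(g_i')-\langle g_i',y_i^*\rangle]$$

are nonnegative, and $\psi(y)+\chi(g)=\Gamma$.

(i) Let $y'$ minimize the strongly convex function $2\kappa\psi(y')+\kappa^2\|r(y')\|^2+|y'-y|_j^2$. Its optimality condition says that $(y',g')$ is a subgradient pair, where

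$$g_j'=\lambda^*-\kappa r(y'),\qquad g_i'=g_j'-\frac\mu\kappa(y_i'-y_i)\quad(i\ne j).$$

Comparison with the value at $y$ gives

$$\kappa^2\big(\|r(y')\|^2+E_j(g')^2\big)=\kappa^2\|r(y')\|^2+|y'-y|_j^2\leqslant P^2.$$

The associated state $v'$ has multiplier $\lambda^*-(\kappa-1)r(y')$, so $d_j(v')\leqslant|y-y^*|_j+2P\leqslant R$. By (4.4), $d_j(v')\leqslant\eta+4P$. Adding $|y-y'|_j\leqslant P$ proves (i).

(ii) Let $g'$ minimize the strongly convex function $2\kappa\chi(g')+\kappa^2E_j(g')^2+\|g_j'-g_j\|^2$. Now $(y',g')$ is a subgradient pair, where

$$y_i'=y_i^*-\frac\kappa\mu(g_i'-g_j')\quad(i\ne j),\qquad y_j'=y_j^*+\frac\kappa\mu\sum_{i\ne j}(g_i'-g_j')-\frac1\kappa(g_j'-g_j).$$

Here $r(y')=-(g_j'-g_j)/\kappa$. Comparison with the value at $g$ gives $\kappa^2(\|r(y')\|^2+E_j(g')^2)\leqslant D^2$.

The associated state $v'$ satisfies $|y'-y^*|_j=\kappa E_j(g')\leqslant D$. Its multiplier $g_j+(1-1/\kappa)(g_j'-g_j)$ is within $D$ of $g_j$. Hence $d_j(v')\leqslant\|g_j-\lambda^*\|+2D\leqslant R$, and (4.4) gives $\operatorname{dist}(g_j,\Lambda^*)\leqslant D+d_j(v')\leqslant5D+\eta$. □

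## 5. Comparison of two leaders

We can now prove the general upper bound.

**Theorem 5.1** Let $m\geqslant2$ and $\mu\geqslant m-1$. For any two leaders $j\neq j'$, used with the same $H$ and $\mu$,

$$\tau_{j'}(\eta,R)\leqslant4000\Big[m\,\tau_j\Big(\frac{\eta}{8\sqrt m},\,2\sqrt m\,R\Big)^2+\mu\Big].$$

*Proof.* Put $\eta'=\eta/(8\sqrt m)$, $R'=2\sqrt m\,R$ and $\kappa=\tau_j(\eta',R')$. We may assume that $\kappa$ is finite. By Lemma 4.2, Lemma 4.3 applies with $\eta'$ and $R'$.

Run leader $j'$ from a state with $d:=d_{j'}(v^0)\in[\eta,R]$, and let $(y^*,\lambda^*)$ attain this distance. Let

$$K=1+\big\lceil1600(\sqrt m\,\kappa+\sqrt\mu)^2\big\rceil.$$

By (4.1), some $k\in\{2,\dots,K\}$ has $e^2:=2\Gamma_k+\rho_k^2\leqslant d^2/(K-1)$. Thus

$$\Theta:=(\sqrt m\,\kappa+\sqrt\mu)e\leqslant d/40.$$

Consider the pair $(y,g)=(y^k,g^k)$. By (3.2) and Lemma 2.1, the quantities in Lemma 4.3 satisfy $P\leqslant\kappa e$ and $D\leqslant\sqrt m\,\kappa e$. By (3.1) and (3.2) for leader $j'$,

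$$\|\lambda^k-g_j\|\leqslant\|\Delta s^k\|+\mu\|\Delta y_j^k\|\leqslant2\sqrt\mu\,e.$$

Since $\|v^k-v^*\|_{j'}\leqslant d$, we obtain

$$|y-y^*|_j+2P\leqslant\sqrt m\,d+2\Theta\leqslant R',\qquad\|g_j-\lambda^*\|+2D\leqslant d+2\Theta\leqslant R',$$

where Lemma 2.1 is used in the first estimate. Both conclusions of Lemma 4.3 are therefore available. Applying Lemma 2.1 to $y-\hat y$ yields

$$
\begin{aligned}
d_{j'}(v^k)&\leqslant\big[\sqrt m(5\kappa e+\eta')+\sqrt\mu\,e\big]+\big[5\sqrt m\,\kappa e+\eta'+2\sqrt\mu\,e\big]\\
&\leqslant10\Theta+2\sqrt m\,\eta'\leqslant d/2.
\end{aligned}
$$

The distance is nonincreasing, so $\tau_{j'}(\eta,R)\leqslant K\leqslant4000(m\kappa^2+\mu)$. □

**Remark 5.2** The square disappears when all $\theta_i$ and $\mathcal X_i$ are affine. Then $\Gamma_k=0$, and (4.2) and (3.2) give $d_j(v^k)^2\geqslant d_j(v^{k-1})^2-2\rho_k^2$. Halving in $\tau_j$ steps forces $\frac34d_j(v^0)^2\leqslant2\tau_j\rho_1^2$, so (4.4) holds with $\kappa=\sqrt{\tau_j}$. The same proof then gives $\tau_{j'}\leqslant4000(m\tau_j+\mu)$ on the same ranges. Tests on linear systems therefore cannot reveal the squaring.

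## 6. Further discussion of the two-block case

On directions with $\sum_iu_i=0$, the norms $|u|_1$ and $|u|_2$ coincide when $m=2$. This allows us to compare whole trajectories.

Translate $y_1$ so that $b=0$. Write the state of leader 1 as $v=(z,\lambda)$ with $z=y_2$. Write the state of leader 2 as $v'=(z',\lambda')$ with $z'=-y_1'$. Both methods now have the same norm $\|v\|^2=\mu\|z\|^2+\|\lambda\|^2$, the same solution set, and the same distance function $d$.

The next lemma shows that their discrepancy grows only like the square root of the number of steps, as in estimates for nonlinear semigroups (cf. Kobayashi, 1975).

**Lemma 6.1** Any run with leader 1 and any run with leader 2 satisfy

$$\|v^k-v'^k\|^2\leqslant\|v^{k-1}-v'^{k-1}\|^2+\sqrt\mu\,(\rho_k^2+\rho_k'^2).$$

*Proof.* Omit the superscript $k$, and put $\bar z=z-z'$ and $\bar\lambda=\lambda-\lambda'$. By (3.1),

$$
\begin{aligned}
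g_1-g_1'&=\bar\lambda+\Delta z+\Delta z'-\mu\Delta z',&\qquad y_1-y_1'&=r-\bar z,\\
g_2-g_2'&=\bar\lambda+\Delta z+\Delta z'-\mu\Delta z,&\qquad y_2-y_2'&=\bar z-r'.
\end{aligned}
$$

Add the monotonicity inequalities for $\partial\varphi_1$ and $\partial\varphi_2$, and use $r-r'=-\Delta\bar\lambda$. This gives

$$\langle\bar\lambda,\Delta\bar\lambda\rangle+\mu\langle\bar z,\Delta\bar z\rangle\leqslant\langle\Delta z,r\rangle-\langle\Delta z',r'\rangle+(\mu-1)\big(\langle\Delta z,r'\rangle-\langle\Delta z',r\rangle\big).$$

Bound each inner product on the right by $|\langle p,q\rangle|\leqslant(\mu\|p\|^2+\|q\|^2)/(2\sqrt\mu)$. The right-hand side is then at most $\frac12\sqrt\mu\,(\rho_k^2+\rho_k'^2)$. The left-hand side is at least half the increment of $\|v-v'\|^2$. □

**Theorem 6.2** Let $m=2$ and $\mu\geqslant1$. With the same $H$ and $\mu$ for both leaders,

$$\tau_2(\eta,R)\leqslant200\big[\sqrt\mu\,\tau_1(\eta/4,2R)+\mu\big],$$

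and likewise with the leaders exchanged. In particular, the two orders of ADMM satisfy $\tau_2(\eta,R)\leqslant400\,\tau_1(\eta/4,2R)$.

*Proof.* Let $\tau=\tau_1(\eta/4,2R)$ be finite, and let $K=\lceil192(\sqrt\mu\,\tau+\mu)\rceil$. Run leader 2 from a state at distance $d_0\in[\eta,R]$. By Lemma 4.1, $\rho_k'\leqslant e:=d_0/\sqrt K$ for all $k\geqslant K+1$.

Renumber this run so that its iterate $K+1$ has index $0$. Start leader 1 from the state associated with the pair $(y'^0,g'^0)$. Since $E_1=E_2$, (3.2) and (4.3) give $\rho_k^2\leqslant3e^2$ for all $k\geqslant 1$. Moreover,

$$v^0-v'^0=\big(r'^0,\ r'^0+(\mu-1)\Delta z'^0\big),\qquad\text{so}\qquad\|v^0-v'^0\|^2\leqslant3\mu e^2.$$

For $0\leqslant n\leqslant3\tau$, Lemma 6.1 now yields

$$\|v^n-v'^n\|^2\leqslant(3\mu+12\sqrt\mu\,\tau)e^2\leqslant d_0^2/16.$$

In particular $d(v^0)\leqslant5d_0/4\leqslant2R$. After three halving times,

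$$d(v^{3\tau})\leqslant\max\{\eta/4,\,5d_0/32\}\leqslant d_0/4.$$

Hence $d(v'^{3\tau})\leqslant d_0/2$. Leader 2 has used $K+1+3\tau\leqslant200(\sqrt\mu\,\tau+\mu)$ iterations in total. □

## 7. Convergence rate

The two comparison theorems transfer rates from one leader to the others. We call a rate *locally uniform* if, for some $R>0$, it holds with the same constants for all initial states within distance $R$ of the solution set.

**Corollary 7.1** Fix $H$ and $\mu\geqslant m-1$.

(i) If $\tau_j(0,R)<\infty$ for one leader and some $R>0$, then this holds for every leader, possibly with a smaller $R$.

(ii) If one leader has the locally uniform rate $d_j(v^k)=O(k^{-p})$ with $p>0$, then every leader has the locally uniform rate $O(k^{-p/2})$. When $m=2$, both leaders have the rate $O(k^{-p})$.

*Proof.* Part (i) is Theorem 5.1 with $\eta=0$.

In (ii), the hypothesis gives $\tau_j(\eta,R)=O(\eta^{-1/p})$ for some $R>0$. For a suitable finite $R_1>0$, Theorem 5.1 gives $\tau_{j'}(\eta,R_1)=O(\eta^{-2/p})$. The distance falls from $R_1$ to $2^{-n}R_1$ within

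$$\sum_{i=1}^n\tau_{j'}(2^{-i}R_1,R_1)=O(2^{2n/p})$$

iterations, which is the assertion. For $m=2$, use Theorem 6.2 instead. □

## 8. Sharpness

In this section $m\geqslant3$. All our examples lead to linear iterations on a linear space of states. Their halving times do not depend on $(\eta,R)$, and we write them as $\tau_j$.

### 8.1 *A test problem*

Choose a block $p$, two disjoint nonempty sets $F,Q\subset\{1,\dots,m\}\setminus\{p\}$, and $0<\varepsilon\leqslant\frac12$. Let $a=(1,1)^{\mathrm T}/\sqrt2$ and $a'=(1,-1)^{\mathrm T}/\sqrt2$. Consider the problem with scalar blocks

$$\min\Big\{\frac{\varepsilon|Q|}2\sum_{i\in Q}x_i^2\ \Big|\ (a+\varepsilon a')x_p+a\sum_{i\ne p}x_i=0\Big\}.\tag{8.1}$$

Here $\mathcal X_i=\Re$ for $i\in\{p\}\cup F\cup Q$, and $\mathcal X_i=\{0\}$ otherwise. The solutions are given by $x_p=0$, $x_i=0$ for $i\in Q$, and $\sum_{i\in F}x_i=0$. The only multiplier is $0$. For $m=3$, this is the example of Section 1 after an orthogonal change of the two rows.

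A leader in $F$ isolates a slowly decaying rotation, of the kind known for two subspaces (Bauschke *et al.*, 2014).

**Lemma 8.1** For (8.1), every leader $j\in F$ satisfies $\tau_j\geqslant3\mu/(4\varepsilon^2)$, for every positive diagonal $H$ and every $\mu\geqslant m-1$.

*Proof.* Use the variables of Section 2.1. Let $n$ be a unit vector orthogonal to $H^{1/2}a$, and let $\hat a$ be the unit vector along $H^{1/2}A_p$. Put

$$y_p=X\hat a/\sqrt\mu,\qquad\nu=\langle n,\lambda\rangle,\qquad\omega=\langle n,\hat a\rangle/\sqrt\mu.$$

The leader's optimality condition makes $g_j^k$ parallel to $n$. Steps 2–4 then give

$$\Delta X^k=\omega(\nu^{k-1}-\omega X^{k-1}),\qquad\Delta\nu^k=-\omega X^k.\tag{8.2}$$

Direct expansion shows that each step multiplies $(1-\omega^2)X^2+\nu^2$ by exactly $1-\omega^2$.

Start from $y^0=0$ and $\lambda^0=n$. Then $d_j(v^0)=1$ and

$$d_j(v^k)^2\geqslant(X^k)^2+(\nu^k)^2\geqslant(1-\omega^2)^k.$$

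If $\omega^2\leqslant\frac12$, then $-\log(1-\omega^2)\leqslant\omega^2\log4$, and therefore $\tau_j\geqslant\omega^{-2}$.

Finally, let $H=\operatorname{diag}(\beta_1,\beta_2)$. The arithmetic–geometric mean inequality gives $a^{\mathrm T}Ha\geqslant\sqrt{\beta_1\beta_2}$ and $A_p^{\mathrm T}HA_p\geqslant(1-\varepsilon^2)\sqrt{\beta_1\beta_2}$. Hence

$$\mu\omega^2=\frac{\beta_1\beta_2\,\varepsilon^2}{(a^{\mathrm T}Ha)(A_p^{\mathrm T}HA_p)}\leqslant\frac{\varepsilon^2}{1-\varepsilon^2}\leqslant\frac43\varepsilon^2.$$

In particular $\omega^2\leqslant\frac12$, and the bound follows. □

When the blocks of $F$ are followers, their proximal terms couple this rotation to the quadratic blocks, which damp it. This is the mechanism of hypocoercivity (Villani, 2009). The next proof makes it quantitative.

**Lemma 8.2** For (8.1) with $H=I$ and $\mu\geqslant m-1$, we have $\tau_j\leqslant c/\varepsilon$ in each of the following cases.

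(a) $|F|=|Q|=1$ and $j\notin F$. Here $c$ depends only on $\mu$.

(b) $j=p$, $\mu\leqslant2m$ and $|F|,|Q|\geqslant(m-1)/3$. Here $c$ is absolute.

*Proof.* Put $u_1=x_p$, $u_2=\sum_{i\in F}x_i$, $u_3=\sum_{i\in Q}x_i$, and $\gamma=(|Q|\sum_{i\in Q}x_i^2)^{1/2}\geqslant|u_3|$. Write $\lambda=\xi a+\zeta a'$ and $g_j=\tilde\xi a+\tilde\zeta a'$. Define

$$w_1=\mu(1+\varepsilon^2),\qquad w_2=\mu/|F|,\qquad w_3=\mu/|Q|,$$

except that $w_1=0$ if $j=p$, and $w_3=0$ if $j\in Q$. We have $w_2\geqslant1$. All three weights are at most $2\mu$ in case (a) and at most $9$ in case (b). The constants in the $O$-terms below depend only on this upper bound.

Averaging the optimality conditions over $\{p\}$, $F$ and $Q$ gives

$$\tilde\xi^k+\varepsilon\tilde\zeta^k=w_1\Delta u_1^k,\qquad\tilde\xi^k=w_2\Delta u_2^k=w_3\Delta u_3^k+\varepsilon u_3^k.\tag{8.3}$$

Also $\Gamma_k=\varepsilon\gamma_k^2$, $\Delta\zeta^k=-\varepsilon u_1^k$, and

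$$d_j(v)^2=w_1u_1^2+w_2u_2^2+w_3\gamma^2+\xi^2+\zeta^2.\tag{8.4}$$

Normalize $d_j(v^0)=1$ and put $N=\lceil1/\varepsilon\rceil$, so that $1\leqslant\varepsilon N\leqslant2$. Given an integer $n\geqslant1$, put $\delta=n^{-1/2}$. By (4.1), there is a window $J\subset\{2,\dots,5Nn+1\}$ of $5N$ consecutive indices with

$$\sum_{k\in J}(\varepsilon\gamma_k^2+\rho_k^2)\leqslant\delta^2.$$

The Cauchy–Schwarz inequality gives $\varepsilon\sum_{k\in J}\gamma_k=O(\delta)$. For $k\in J$, (3.1) and (3.2) give

$$|u_1^k+u_2^k+u_3^k|\leqslant\delta,\qquad\|g_j^k-\lambda^k\|\leqslant\delta,\qquad w_2(\Delta u_2^k)^2\leqslant\delta^2.$$

Together with (8.3), the last two bounds imply $\xi^k=O(\delta)$.

By (8.3), $\Delta(w_2u_2-w_3u_3)^k=\varepsilon u_3^k$. Thus $w_2u_2-w_3u_3$ varies by only $O(\delta)$ on $J$. There is consequently a number $\alpha$ such that, on $J$,

$$u_2^k=\alpha+O(\delta+\gamma_k),\qquad u_1^k=-\alpha+O(\delta+\gamma_k).\tag{8.5}$$

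Summing $\Delta\zeta^k=-\varepsilon u_1^k$, we find that $\zeta^k=h(k)+O(\delta)$ on $J$, where $h$ is affine with slope $\varepsilon\alpha$. The same estimate holds for $\tilde\zeta^k$.

Divide $J$ into five consecutive parts of length $N$. In the first, third and fifth parts, choose indices $k_1,k_2,k_3$ at which $\gamma$ is $O(\delta)$. By (8.3),

$$\varepsilon\tilde\zeta^k=\Delta(w_1u_1-w_2u_2)^k.$$

Sum this identity over $k_1<k\leqslant k_2$ and over $k_2<k\leqslant k_3$. By (8.5), both sums are $O(\delta)$. Each interval contains more than $N$ indices, so the mean of $h$ on each is $O(\delta)$. Their midpoints are more than $N$ apart. It follows that $\alpha=O(\delta)$ and that $h=O(\delta)$ on $J$.

Now (8.4) and (8.5) give $d_j(v^{k_1})=O(\delta)$. For a fixed, sufficiently large $n$ this is at most $\frac12$. Hence $\tau_j\leqslant5Nn+1=O(1/\varepsilon)$. □

### 8.2 *The possible halving times*

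We combine test problems by direct sums. Block $i$ collects the $i$th variable of each summand, the objectives are added, and the constraints are kept separate. For diagonal $H$, the iteration acts separately on the summands and the squared distances add. The halving time of the sum is therefore the largest halving time of a summand.

**Theorem 8.3** There is an absolute constant $c$ with the following property. For every $m\geqslant3$ and $t\geqslant1$, there is a convex quadratic program (1.1) with $l=4$ and $n_i=2$ such that:

(i) $\tau_1\leqslant ct$ for $H=I$ and every $\mu\in[m-1,2m]$;

(ii) $\tau_j\geqslant3\mu t^2$ for every $j\ne1$, every positive diagonal $H$ and every $\mu\geqslant m-1$.

*Proof.* Take $p=1$ and $\varepsilon=1/(2t)$. Divide $\{2,\dots,m\}$ as evenly as possible into $F$ and $Q$. Form the direct sum of (8.1) and its copy with $F$ and $Q$ exchanged. Lemma 8.2(b) applies to both summands and gives (i). Every $j\ne1$ belongs to the free set of one summand, so Lemma 8.1 gives (ii). □

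Thus both the square and the factor $m$ in Theorem 5.1 are necessary. Finally, we show that for fixed $m$ and $\mu$ there is no further relation between the halving times.

**Theorem 8.4** Fix $m\geqslant3$ and $\mu\geqslant m-1$. There is a constant $c=c(m,\mu)$ such that, whenever $t_1,\dots,t_m\geqslant1$ and $\max_jt_j\leqslant(\min_jt_j)^2$, some convex quadratic program (1.1) satisfies

$$t_j\leqslant\tau_j\leqslant ct_j\qquad(j=1,\dots,m)$$

for $H=I$. The lower bounds hold for every positive diagonal $H$.

*Proof.* For each $i$, take (8.1) with $F=\{i\}$ and $\varepsilon=1/(2\sqrt{t_i})$, choosing two other blocks for $p$ and $Q$. Form the direct sum of these $m$ problems.

On summand $j$, leader $j$ needs at least $3\mu t_j$ iterations by Lemma 8.1. On every summand $i\ne j$, it needs $O(\sqrt{t_i})=O(t_j)$ iterations by Lemma 8.2(a). On summand $j$, the block chosen as $p$ has halving time $O(\sqrt{t_j})$ by the same lemma. Theorem 5.1 then bounds the time of leader $j$ on that summand by $O(t_j)$. □

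**Remark 8.5** The gap is not caused by measuring each leader in its own norm. The slow runs decay no faster than $(1-\omega^2)^{k/2}$, where $\omega^2=O(\varepsilon^2/\mu)$, while the fast runs decay at least as fast as $2^{-\lfloor k/\tau_j\rfloor}$. These asymptotic factors do not depend on the norm.

**Remark 8.6** The additive term $\mu$ cannot be removed from Theorem 5.1 or Theorem 6.2. For any $m\geqslant2$, take $l=1$, $b=0$, $H=1$, $A_i=1$, $\theta_i=0$, $\mathcal X_1=\Re$ and $\mathcal X_i=\{0\}$ for $i\ne1$. Then $\tau_1=1$. Leader 2 follows (8.2) with $\omega^2=1/\mu$, so $\tau_2\geqslant\mu$ when $\mu\geqslant2$.

## 9. Conclusions

For fixed $\mu\geqslant m-1$, the effect of the leader changes between two and three blocks. With two blocks, and in particular for ADMM, the two orders have comparable worst-case halving times on every instance satisfying our standing assumptions. With three or more blocks, a change of leader can square the halving time, and it can do no worse up to constants.

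Our constants are not optimized, and we do not know whether the factor $\sqrt\mu$ in Theorem 6.2 is needed. The lower bounds cover diagonal penalty matrices but not arbitrary full ones. We also leave open the range $\mu<m-1$, and whether a single finite-dimensional problem can realize the loss of exponent allowed by Corollary 7.1(ii).

## References

Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M. & Wang, X. (2014) The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, **185**, 63–79.

Bauschke, H. H. & Moursi, W. M. (2016) On the order of the operators in the Douglas–Rachford algorithm. *Optim. Lett.*, **10**, 447–455.

Chen, C., He, B. S., Ye, Y. & Yuan, X. M. (2016) The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, **155**, 57–79.

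Fercoq, O. (2023) Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. *Open J. Math. Optim.*, **4**, article 6.

Gabay, D. & Mercier, B. (1976) A dual algorithm for the solution of nonlinear variational problems via finite-element approximations. *Comput. Math. Appl.*, **2**, 17–40.

Glowinski, R. & Marrocco, A. (1975) Approximation par éléments finis d'ordre un et résolution par pénalisation-dualité d'une classe de problèmes non linéaires. *R.A.I.R.O.*, **R2**, 41–76.

He, B. S., Ma, F. & Yuan, X. M. (2020) Optimally linearizing the alternating direction method of multipliers for convex programming. *Comput. Optim. Appl.*, **75**, 361–388.

He, B. S., Tao, M. & Yuan, X. M. (2015) A splitting method for separable convex programming. *IMA J. Numer. Anal.*, **35**, 394–426.

He, B. S. & Yuan, X. M. (2017) On the optimal proximal parameter of an ADMM-like splitting method for separable convex programming. Preprint, Optimization Online.

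Kobayashi, Y. (1975) Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan*, **27**, 640–665.

Luke, D. R., Teboulle, M. & Thao, N. H. (2020) Necessary conditions for linear convergence of iterated expansive, set-valued mappings. *Math. Program.*, **180**, 1–31.

Sun, R., Luo, Z.-Q. & Ye, Y. (2020) On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.*, **45**, 233–271.

Villani, C. (2009) Hypocoercivity. *Mem. Amer. Math. Soc.*, **202**, no. 950.

Xiao, P., Xiao, Z. & Sun, R. (2019) Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366.

Xu, Y. (2018) Hybrid Jacobian and Gauss–Seidel proximal block coordinate update methods for linearly constrained convex programming. *SIAM J. Optim.*, **28**, 646–670.

Yan, M. & Yin, W. (2016) Self equivalence of the alternating direction method of multipliers. *Splitting Methods in Communication, Imaging, Science, and Engineering* (R. Glowinski, S. J. Osher & W. Yin eds). Cham: Springer, pp. 165–194.
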